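\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\beps}{\overline{\epsilon}}
\newcommand{\ug}{\underline{g}}

\begin{document}

\title{A Short Stability Proof for Simultaneous State and Parameter
Estimation in Second-Order Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Kamalapurkar's ultimate bound for a concurrent
learning observer for second-order nonlinear systems. The plant trajectory
is assumed to be bounded, the history stacks to be uniformly full rank, and
the excitation to last for two purges. If the observer gains and the first
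dwell time are large enough for a tolerance $\varepsilon$, then the state
and parameter estimation errors are ultimately $O(\varepsilon+\beps)$, where
$\beps$ bounds the function approximation error. The proof uses variation of
constants and one exit-time argument, with no composite Lyapunov function
and no induction over purges. The constant in the bound is explicit and does
not depend on the gains.
\end{abstract}

\section{Introduction}

An adaptive system that is to learn its own model needs informative data,
and such data are often available only for a limited time. Concurrent
learning (see, e.g., \cite{Chowdhary2011,Parikh2019}) addresses this
difficulty by keeping the data in a history stack and reusing them. When
only positions are measured, the stack has to be computed from state
estimates. The state error then corrupts the stack, the stack corrupts the
parameter estimate, and the parameter estimate drives the observer.

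For second-order linear systems, exact data can be recorded and this loop
does not arise \cite{Kamalapurkar2017linear}. For nonlinear systems,
Kamalapurkar \cite{Kamalapurkar2017} uses the purging technique of
\cite{Kamalapurkar2017tac} to discard old data, and obtains an ultimate
bound of order $\varepsilon+\beps$ \cite[Theorem~1]{Kamalapurkar2017}. The
analysis there alternates between two Lyapunov functions, and carries four
sets of gain conditions and several monotone sequences of bounds through an
induction over the purges. The closest later argument is that of Ogri, Bell,
and Kamalapurkar \cite[Theorem~2]{Ogri2023}, which avoids the induction;
however, it concerns a different estimator, in which a projection keeps the
parameter estimate bounded in advance. The recent analysis in
\cite{Taghavifar2026} also treats a projected update law, with a stack that
is frozen once it has full rank.

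In this paper, the bound is proved for the unmodified estimator of
\cite{Kamalapurkar2017}, under the boundedness, rank, and excitation
assumptions made there. The observation behind the proof is that successive
stacks need not improve. While the observer error stays in a fixed ball,
every stack, and hence the parameter error, obeys one bound that does not
depend on the gains. Large gains then keep the observer error in the ball
and make it small, regardless of the switching.

Theorem~\ref{thm:main} gives the bound for every $\varepsilon>0$ under one
gain condition and one dwell-time condition. Corollary~\ref{cor:orig}
recovers \cite[Theorem~1]{Kamalapurkar2017} from its original hypotheses.
These are taken to include the requirement that ties the gains to
$\varepsilon$, which \cite{Kamalapurkar2017} imposes inside its proof. The
analysis in \cite{Kamalapurkar2017} also presupposes that the state estimate
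stays in a given compact set. For small $\varepsilon$, this confinement is
proved here. For the remaining $\varepsilon$, the corollary retains it as a
hypothesis.

The tools are classical. The linear equation for $\Gamma^{-1}\tilde{\theta}$
is a standard property of least squares (see
\cite[Section~8.7]{Slotine1991} and the proof of
\cite[Proposition~1]{Ortega2022}). The norm used for the observer error
comes from the function $W$ in \cite{Kamalapurkar2017}. Fixing a compact set
before selecting the gains is customary for high-gain observers
\cite{Khalil2002}, which are combined with identifiers in \cite{Bin2020}.
The final step, from accurate data to accurate parameters, follows the
pattern of \cite{Kamalapurkar2017,Ogri2023}. No result from these works is
used without proof.

Sections~\ref{sec:error}--\ref{sec:purging} recall the design and derive
the error equations. Section~\ref{sec:stability} contains the theorem and
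the corollary. Section~\ref{sec:example} shows by an example that the gains
must be tied to $\varepsilon$, and Section~\ref{sec:conclusion} concludes.

\section{Error System for Estimation}\label{sec:error}

The plant is\footnote{Vectors carry the Euclidean norm and matrices the
Frobenius norm. The initial time is zero. Equation numbers quoted from
\cite{Kamalapurkar2017} refer to its arXiv version of March 2017.}
\begin{equation}
\dot{p}=q,\qquad \dot{q}=f(x,u),\qquad
f=f^{o}+\theta^{T}\sigma+\epsilon,
\label{eq:plant}
\end{equation}
where $x=(p,q)\in\R^{2n}$, and only $p$ and $u\in\R^{m}$ are measured. The
nominal model $f^{o}:\R^{2n+m}\to\R^{n}$ and the basis
$\sigma:\R^{2n+m}\to\R^{\ell}$ are known and locally Lipschitz. The constant
matrix $\theta\in\R^{\ell\times n}$ is unknown. The pair $(x(t),u(t))$
remains in a compact set $\chi$, on which $\norm{\epsilon}\leq\beps$.

Fix $\tau_{1},\tau_{2}>0$. For a signal $h$ and $t\geq\tau_{1}+\tau_{2}$,
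let
\[
\mathcal{I}h(t)\triangleq\int_{t-\tau_{2}}^{t}\int_{s-\tau_{1}}^{s}
h(\tau)\,\dd\tau\,\dd s.
\]
Given a state estimate $\hat{x}=(\hat{p},\hat{q})$, the data point at time
$t$ consists of
\begin{gather*}
P\triangleq p(t)-p(t-\tau_{1})-p(t-\tau_{2})+p(t-\tau_{1}-\tau_{2}),\\
\hat{F}\triangleq\mathcal{I}[f^{o}(\hat{x},u)](t),\qquad
\hat{G}\triangleq\mathcal{I}[\sigma(\hat{x},u)](t).
\end{gather*}
Since $P=\mathcal{I}\dot{q}(t)$, its residual is
\begin{equation}
\mathcal{E}\triangleq P-\hat{F}-\theta^{T}\hat{G}=\mathcal{I}\Delta(t),
\label{eq:residual}
\end{equation}
where
$\Delta\triangleq f(x,u)-f^{o}(\hat{x},u)-\theta^{T}\sigma(\hat{x},u)$.

\section{Velocity Estimator}\label{sec:velocity}

Let $\tilde{x}=(\tilde{p},\tilde{q})\triangleq x-\hat{x}$ and
$\tilde{\theta}\triangleq\theta-\hat{\theta}$. With gains
$\alpha,\beta,k>0$, the observer of \cite{Kamalapurkar2017}, which builds on
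the filter in \cite{Xian2004}, is
\begin{equation}
\begin{aligned}
\dot{\hat{p}}&=\hat{q},\qquad
\dot{\hat{q}}=f^{o}(\hat{x},u)+\hat{\theta}^{T}\sigma(\hat{x},u)+\nu,\\
\nu&=\alpha^{2}\tilde{p}-(k+\alpha+\beta)\eta,\\
\dot{\eta}&=-\beta\eta-kr-\alpha\tilde{q},\qquad
r=\tilde{q}+\alpha\tilde{p}+\eta,
\end{aligned}
\label{eq:observer}
\end{equation}
with $\tilde{p}(0)=\eta(0)=0$. The equation for $\eta$ is implemented in
integrated form, so that $q$ is not needed.

Define
\[
z\triangleq(\alpha\tilde{p},r,\eta),\qquad
d\triangleq\Delta+\tilde{\theta}^{T}\sigma(\hat{x},u).
\]
Then $\dot{\tilde{q}}=d-\nu$ and $\dot{r}=d-\nu-\beta\eta-kr$. Substitution
of $\tilde{q}=r-\alpha\tilde{p}-\eta$ gives
\begin{equation}
\dot{z}=\begin{bmatrix}
-\alpha & \alpha & -\alpha\\
-\alpha & -k & k+\alpha\\
\alpha & -(k+\alpha) & -(\beta-\alpha)
\end{bmatrix}z+\begin{bmatrix}0\\ d\\ 0\end{bmatrix},
\label{eq:z}
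\end{equation}
where each entry of the square matrix multiplies the $n\times n$
identity.\footnote{The damping of $\eta$ is $\beta-\alpha$. The Lyapunov
derivatives in \cite{Kamalapurkar2017} show $\beta$ in its place.
Corollary~\ref{cor:orig} nevertheless uses the conditions of
\cite{Kamalapurkar2017} as printed.} The off-diagonal part of this matrix is
skew-symmetric. Hence, unforced solutions satisfy
$z^{T}\dot{z}\leq-\mu\norm{z}^{2}$, where
\[
\mu\triangleq\min\{\alpha,k,\beta-\alpha\}.
\]
Since $z(0)=(0,\tilde{q}(0),0)$, variation of constants yields, for $\mu>0$,
\begin{equation}
\norm{z(t)}\leq\e^{-\mu t}\norm{\tilde{q}(0)}
+\frac{1}{\mu}\sup_{[0,t]}\norm{d}.
\label{eq:zbound}
\end{equation}

\section{Parameter Estimator}\label{sec:parameter}

A history stack is a list of at most $M$ triples
$(P_{i},\hat{F}_{i},\hat{G}_{i})$, with residuals
$\mathcal{E}_{i}=P_{i}-\hat{F}_{i}-\theta^{T}\hat{G}_{i}$. The stack that is
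active at time $t$ determines the piecewise constant matrices
\[
\mathscr{G}(t)\triangleq\sum_{i}\hat{G}_{i}\hat{G}_{i}^{T},\qquad
Q(t)\triangleq\sum_{i}\hat{G}_{i}\mathcal{E}_{i}^{T}.
\]
With gains $k_{\theta},\beta_{1}>0$ and a symmetric positive definite
$\Gamma(0)$, the update laws are
\begin{equation}
\begin{aligned}
\dot{\hat{\theta}}&=k_{\theta}\Gamma\sum_{i}\hat{G}_{i}
\bigl(P_{i}-\hat{F}_{i}-\hat{\theta}^{T}\hat{G}_{i}\bigr)^{T},\\
\dot{\Gamma}&=\beta_{1}\Gamma-k_{\theta}\Gamma\mathscr{G}\Gamma.
\end{aligned}
\label{eq:update}
\end{equation}
Thus $\dot{\tilde{\theta}}=-k_{\theta}\Gamma(\mathscr{G}\tilde{\theta}+Q)$.
In terms of $S\triangleq\Gamma^{-1}$, the product rule turns
\eqref{eq:update} into two copies of the same linear filter,
\begin{equation}
\dot{S}=-\beta_{1}S+k_{\theta}\mathscr{G},\qquad
\frac{\dd}{\dd t}(S\tilde{\theta})=-\beta_{1}S\tilde{\theta}-k_{\theta}Q.
\label{eq:filters}
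\end{equation}
A change of stack changes only the inputs of these filters. The first
equation keeps $S$ positive definite, so $\Gamma$ is well defined.

\section{Purging}\label{sec:purging}

The initial stack is arbitrary, apart from the rank condition below. A
second stack is filled in the background. At the purging times
$T_{1}<T_{2}<\cdots$, which may be finite or infinite in number, it replaces
the active stack and is then emptied. Let $T_{0}=0$. In the algorithm of
\cite[Fig.~1]{Kamalapurkar2017}, recording resumes $\tau_{1}+\tau_{2}$
seconds after $T_{s-1}$, and points are selected to increase the smallest
eigenvalue of $\sum_{i}\hat{G}_{i}\hat{G}_{i}^{T}$. The next purge occurs
once a dwell time $\mathcal{T}_{s}$ has elapsed and this eigenvalue is at
least a fraction $\xi\in(0,1]$ of its best value at earlier purges.

Only two consequences of these rules are used in the proof.
\begin{itemize}
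\item[(P1)] $T_{s}-T_{s-1}\geq\max\{\mathcal{T}_{s},\tau_{1}+\tau_{2}\}$.
\item[(P2)] The integration windows of the stack activated at $T_{s}$,
$s\geq1$, lie in $[T_{s-1},T_{s}]$.
\end{itemize}

\begin{assumption}\label{ass:rank}
For a given $\ug>0$, every stack that becomes active satisfies
$\lambda_{\min}(\mathscr{G})\geq\ug$.
\end{assumption}

This is the constant $\ug$ that enters the gain conditions of
\cite{Kamalapurkar2017}. If the first two stacks are full rank, with
$\lambda_{\min}(\mathscr{G})\geq\underline{c}>0$, then the threshold test
enforces the assumption with $\ug=\xi\underline{c}$.

Solutions are understood in the sense of Carath\'{e}odory. By (P1) and
\eqref{eq:filters}, a solution can be continued as long as $z$ remains
bounded.

\section{Stability Analysis}\label{sec:stability}

The error to be bounded is
$Z\triangleq(\tilde{p},r,\eta,\operatorname{vec}\tilde{\theta})$. Let
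$R\triangleq\norm{\tilde{q}(0)}+1$. On the closed $2R$-neighborhood of
$\chi$, let $\sigma^{*}$ be a bound for $\norm{\sigma}$, and let $L>0$ be a
Lipschitz constant for $f^{o}+\theta^{T}\sigma$. Define
\begin{align*}
c&\triangleq M\tau_{1}^{2}\tau_{2}^{2}\sigma^{*}/\ug,\\
\Theta&\triangleq\max\left\{
\frac{\norm{S(0)\tilde{\theta}(0)}}{\lambda_{\min}(S(0))},\,
\frac{\norm{Q(0)}}{\ug},\,c(\beps+2LR)\right\},\\
D&\triangleq\beps+2LR+\sigma^{*}\Theta.
\end{align*}
None of these constants depends on $\varepsilon$, on the purging times, or
on the gains $\alpha,\beta,k,k_{\theta},\beta_{1}$.

The proof bounds $\tilde{\theta}$ in terms of $Q$, and $Q$ in terms of $z$.
These bounds are applied twice: first to confine $z$ to the ball of radius
$R$, and then to obtain the ultimate bound.

\begin{thm}\label{thm:main}
Consider the plant \eqref{eq:plant} and the estimator \eqref{eq:observer},
\eqref{eq:update}, with stacks that satisfy (P1), (P2), and
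Assumption~\ref{ass:rank}. Let $\varepsilon>0$, and suppose that
\begin{equation}
\mu>\max\{1,D,D/\varepsilon\},\qquad
\e^{-\mu\mathcal{T}_{1}}\norm{\tilde{q}(0)}\leq\varepsilon.
\label{eq:conditions}
\end{equation}
Then the solution exists for all $t\geq0$ and $Z$ is bounded. If at least
two purges occur, then
\begin{equation}
\limsup_{t\to\infty}\norm{Z(t)}\leq(2+4cL)\varepsilon+c\beps.
\label{eq:main}
\end{equation}
\end{thm}

\begin{proof}
\emph{Parameter error:} Let $a=\e^{-\beta_{1}t}$ and
$b=(1-a)k_{\theta}/\beta_{1}$. Solving \eqref{eq:filters} gives
\begin{align*}
\norm{S(t)\tilde{\theta}(t)}&\leq
a\norm{S(0)\tilde{\theta}(0)}+b\sup_{[0,t]}\norm{Q},\\
\lambda_{\min}(S(t))&\geq a\lambda_{\min}(S(0))+b\ug.
\end{align*}
Dividing the first inequality by the second,
\begin{equation}
\norm{\tilde{\theta}(t)}\leq\max\left\{
\frac{\norm{S(0)\tilde{\theta}(0)}}{\lambda_{\min}(S(0))},\,
\sup_{[0,t]}\frac{\norm{Q}}{\ug}\right\}.
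\label{eq:thetabound}
\end{equation}

\emph{Recorded data:} Since $\alpha\geq\mu>1$ and
$\tilde{q}=r-\alpha\tilde{p}-\eta$, the state error satisfies
$\norm{\tilde{x}}^{2}\leq\norm{z}^{2}+3\norm{z}^{2}$. Hence, whenever
$\norm{z}\leq\rho\leq R$,
\begin{equation}
\norm{\sigma(\hat{x},u)}\leq\sigma^{*},\qquad
\norm{\Delta}\leq\beps+2L\rho.
\label{eq:pointwise}
\end{equation}
If $\norm{z}\leq\rho\leq R$ on the integration windows of a stack, then
$\norm{\hat{G}_{i}}\leq\tau_{1}\tau_{2}\sigma^{*}$ and, by
\eqref{eq:residual},
$\norm{\mathcal{E}_{i}}\leq\tau_{1}\tau_{2}(\beps+2L\rho)$. That stack
therefore satisfies
\begin{equation}
\norm{Q}/\ug\leq c(\beps+2L\rho).
\label{eq:Qbound}
\end{equation}

\emph{Boundedness:} Suppose that $\norm{z}\leq R$ on $[0,t]$. Every stack
active during $[0,t]$ is either the initial one or satisfies
\eqref{eq:Qbound} with $\rho=R$. On $[0,t]$, \eqref{eq:thetabound} then
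gives $\norm{\tilde{\theta}}\leq\Theta$, and \eqref{eq:pointwise} gives
$\norm{d}\leq D$. By \eqref{eq:zbound} and $\mu>D$,
\begin{equation}
\norm{z(t)}\leq\e^{-\mu t}\norm{\tilde{q}(0)}+D/\mu<R.
\label{eq:trap}
\end{equation}
Since $\norm{z(0)}<R$, there can be no first time at which $\norm{z}=R$. The
solution is therefore global, and \eqref{eq:trap} and
$\norm{\tilde{\theta}(t)}\leq\Theta$ hold for all $t\geq0$.

\emph{Ultimate bound:} By \eqref{eq:conditions}, \eqref{eq:trap}, and (P1),
$\norm{z(t)}\leq\min\{2\varepsilon,R\}$ for $t\geq T_{1}$. By (P2) and
\eqref{eq:Qbound}, $\norm{Q(t)}\leq\ug c(\beps+4L\varepsilon)$ for
$t\geq T_{2}$. The filters \eqref{eq:filters} then give
\begin{align*}
\limsup_{t\to\infty}\norm{S\tilde{\theta}}
&\leq\frac{k_{\theta}\ug}{\beta_{1}}\,c(\beps+4L\varepsilon),\\
\liminf_{t\to\infty}\lambda_{\min}(S)&\geq\frac{k_{\theta}\ug}{\beta_{1}}.
\end{align*}
Thus $\limsup_{t\to\infty}\norm{\tilde{\theta}}\leq c(\beps+4L\varepsilon)$,
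and \eqref{eq:main} follows from
$\norm{Z}\leq\norm{z}+\norm{\tilde{\theta}}$.
\end{proof}

For any $\varepsilon>0$ and $\mathcal{T}_{1}>0$, the conditions in
\eqref{eq:conditions} are met by $k=\alpha$ and $\beta=2\alpha$ with
$\alpha$ large. The adaptation gains and the later dwell times are
unrestricted.

It remains to compare \eqref{eq:conditions} with the hypotheses of
\cite[Theorem~1]{Kamalapurkar2017}. Those are expressed through a bound
$\overline{\sigma}>0$ on the basis, a bound
$\overline{W}_{1}\geq\frac{1}{2}\norm{z(0)}^{2}$, a Lipschitz constant
$L_{0}>0$ (written there as $L_{f}+\overline{\theta}L_{\sigma}$), and
\begin{align*}
w&=\tfrac{1}{2}\min\{\alpha^{3},k,\beta\},&
\lambda&=\tfrac{1}{2}(\overline{\sigma}^{2}+\beps^{2}),\\
\overline{w}&=\tfrac{1}{2}\max\{1,\alpha^{2}\},&
\underline{w}&=\tfrac{1}{2}\min\{1,\alpha^{2}\}.
\end{align*}
Besides the rank condition and the occurrence of two purges, only the
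following hypotheses are needed:
\begin{gather}
2\overline{w}\lambda/(\underline{w}w)\leq\varepsilon^{2},
\label{eq:accuracy}\\
\bigl(\overline{W}_{1}-\overline{w}\lambda/w\bigr)
\e^{-w\mathcal{T}_{1}/\overline{w}}\leq\overline{w}\lambda/w,
\label{eq:dwell}\\
k>2(4+\alpha)L_{0},\qquad\beta>L_{0}.
\label{eq:gains}
\end{gather}
Condition \eqref{eq:accuracy} is the requirement
$\overline{\norm{Y}}_{2}\leq\varepsilon$ imposed after
\cite[(40)]{Kamalapurkar2017}. It is the only link there between
$\varepsilon$ and the gains. Condition \eqref{eq:dwell} is the first line of
\cite[(37)]{Kamalapurkar2017} for $s=1$, and \eqref{eq:gains} is part of
\cite[(28)]{Kamalapurkar2017}. Let
\[
\varepsilon_{0}\triangleq\min\{1,\sqrt{2\lambda},4\lambda/D\}.
\]
This number is independent of the gains. Since $D$ grows at most linearly in
$\beps$, it is also bounded away from zero uniformly in $\beps$.

\begin{cor}[Theorem 1 of \cite{Kamalapurkar2017}]\label{cor:orig}
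Let (P1), (P2), Assumption~\ref{ass:rank}, and
\eqref{eq:accuracy}--\eqref{eq:gains} hold, and let at least two purges
occur. If $\varepsilon\geq\varepsilon_{0}$, suppose also, as in
\cite{Kamalapurkar2017}, that $\hat{x}$ remains in a given compact set. Then
$\limsup_{t\to\infty}\norm{Z(t)}=O(\varepsilon+\beps)$, with a constant that
is independent of $\varepsilon$, the gains, and the purging times.
\end{cor}

\begin{proof}
With $N=4\lambda/\varepsilon^{2}$, condition \eqref{eq:accuracy} implies
\begin{equation}
\min\{\alpha^{3},k,\beta\}\geq N\alpha^{2}.
\label{eq:N}
\end{equation}

Let $\varepsilon<\varepsilon_{0}$, so that $N>\max\{2,D,D/\varepsilon\}$. By
\eqref{eq:N}, $\alpha\geq N$ and $k,\beta\geq2\alpha$. Hence
$\mu=\alpha\geq N$ and $w/\overline{w}\leq\mu$. From \eqref{eq:dwell} and
\eqref{eq:accuracy},
\[
\e^{-2\mu\mathcal{T}_{1}}\norm{\tilde{q}(0)}^{2}
\leq2\overline{W}_{1}\e^{-w\mathcal{T}_{1}/\overline{w}}
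\leq4\overline{w}\lambda/w\leq\varepsilon^{2}.
\]
Thus \eqref{eq:conditions} holds, and Theorem~\ref{thm:main} applies.

For $\varepsilon\geq\varepsilon_{0}$, a bound $O(1+\varepsilon+\beps)$
suffices. By confinement, $\tilde{x}$ and $\sigma(\hat{x},u)$ are $O(1)$,
and $\Delta$ and $Q$ are $O(1+\beps)$. By \eqref{eq:thetabound}, which holds
for all gains, $\tilde{\theta}$ and $d$ are $O(1+\beps)$ as well. To bound
$r$ and $\eta$, let $\kappa=\sqrt{1+2\alpha/k}$ and $y=(r,\kappa\eta)$.
Substitution of $\alpha\tilde{p}=r-\tilde{q}-\eta$ in \eqref{eq:z} gives
\[
\dot{y}=\begin{bmatrix}-(k+\alpha) & k\kappa\\ -k\kappa & -\beta\end{bmatrix}y
+\begin{bmatrix}d+\alpha\tilde{q}\\ -\alpha\kappa\tilde{q}\end{bmatrix}.
\]
The off-diagonal part is again skew-symmetric, and
$1\leq\kappa^{2}\leq1+1/L_{0}$ by \eqref{eq:gains}. As in \eqref{eq:zbound},
$\limsup_{t\to\infty}\norm{y}=O(1+\beps+\alpha)/\gamma$, where
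$\gamma=\min\{k,\beta\}$. Finally, $\gamma>L_{0}$ and $\gamma\geq N\alpha^{2}$
give $1/\gamma=O(1)$ and $\alpha/\gamma\leq(NL_{0})^{-1/2}=O(\varepsilon)$.
\end{proof}

\section{Example}\label{sec:example}

If the bound held with fixed gains and a fixed constant for every
$\varepsilon>0$, then an exactly parameterized plant would be identified
exactly. The following example, which is not used in the proofs, shows that
this fails however large the observer gains are. A link such as
\eqref{eq:accuracy} is therefore necessary.

Let $n=m=\ell=M=1$, $f^{o}=|p|-u$, $\sigma=u$, $\theta=1$, and
$\epsilon\equiv0$. Take the trajectory $x\equiv0$, with $u=1$ on $[0,T]$ and
$u=0$ afterwards, where $T$ is large enough for two purges. Write
$\tau=\tau_{1}\tau_{2}$. Start from the exact stack $(0,-\tau,\tau)$, with
$\tilde{\theta}(0)>0$ and $S(0)=k_{\theta}\tau^{2}/\beta_{1}$, and take any
gains with $\beta+k>\beta_{1}$. Assumption~\ref{ass:rank} holds with
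$\ug=\xi\tau^{2}$, and the solution is global because $f^{o}$ is globally
Lipschitz.

Here $\Delta=-|\tilde{p}|$, so $Q\leq0$, and \eqref{eq:filters} gives
$\tilde{\theta}>0$ for all time. On $[0,T]$, $S$ is constant, so
$\dot{\tilde{\theta}}\geq-\beta_{1}\tilde{\theta}$ almost everywhere on that
interval. Since $\hat{G}$ eventually vanishes, there is a last purge. Its
data point, recorded at some time $t_{*}$, has $\hat{G}>0$, and
\eqref{eq:filters} gives
\[
\lim_{t\to\infty}\tilde{\theta}(t)
=\mathcal{I}|\tilde{p}|(t_{*})/\hat{G}.
\]
If this limit were zero, then $\tilde{p}$ would vanish on the integration
window, which overlaps $[0,T]$ in an interval of positive length. On that
interval, \eqref{eq:observer} would give $\dot{\eta}=-(\beta+k)\eta$ and
$\tilde{\theta}=\nu=-(k+\alpha+\beta)\eta$. Then
$\dot{\tilde{\theta}}=-(\beta+k)\tilde{\theta}<-\beta_{1}\tilde{\theta}$, a
contradiction. The parameter error thus has a positive limit.

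\section{Conclusion}\label{sec:conclusion}

For bounded plant trajectories and uniformly full-rank stacks, the ultimate
bound of \cite{Kamalapurkar2017} follows from the linear equations
\eqref{eq:z} and \eqref{eq:filters} and one exit-time argument. With
sufficiently large observer gains, boundedness holds without any condition
on the dwell times. The first dwell time and the first two purges serve only
to remove the initial stack and the data recorded during the observer
transient. Measurement noise is not covered by the analysis.

\end{document}
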